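# When is the limit of the monotone iteration a local minimizer? An almost-everywhere answer for $p$-Laplace equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Xuan [5] used monotone iteration from a strict subsolution to look for local minimizers of $p$-Laplace functionals. The limit need not be a local minimizer, but we show that it is one for almost every value of a parameter. The reaction term is assumed continuous, locally Lipschitz in the unknown, and increasing and locally bi-Lipschitz in the parameter. Solutions are bounded, and for $p>2$ the reaction term must not vanish at their critical points. Outside one null set of parameters, such a solution is a limit of the iteration if and only if it is a $C_0^1$ local minimizer. It is then nondegenerate, attracts the iteration geometrically and, under at most critical growth, is a strict $W_0^{1,p}$ local minimizer. Examples show that "almost every" cannot be improved and that the condition for $p>2$ cannot be dropped.

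*Mathematics Subject Classifications:* 35J92, 35J20, 35B35.
*Key words:* local minimizer, monotone iteration, minimal solution, $p$-Laplacian.

## 1 Introduction

Given an ordered subsolution and supersolution of an elliptic equation, monotone iteration from the subsolution converges to the smallest solution above it [1]. This solution need not be a local minimizer of the energy.

For example, let $(\lambda_1,e)$ be the first Dirichlet eigenpair of $-\Delta$, with $0<e\le1$. Let $f$ be smooth, with compact support, and equal to $\lambda_1s+s^2$ on $[-1,1]$. Then $-e$ is a strict subsolution of $-\Delta u=f(u)$, and a large multiple of the torsion function is a strict supersolution. Testing with $e$ shows that $0$ is the only solution between $-e$ and $0$, so the iteration converges to $0$. But the energy of $\epsilon e$ is $-\frac{\epsilon^3}3\int e^3<0$.

Brezis and Nirenberg [2] obtained a local minimizer between a subsolution and a supersolution by minimizing a truncated functional; for the $p$-Laplacian see [3, 4]. That method does not say which solution it finds. Li and Xuan [5, proof of Theorem 3.3] use monotone iteration instead, and pass directly from the limit being a solution to its being a local minimizer. By the example, this step can fail. In this paper we ask how often it fails.

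We treat the two functionals of [5] together. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded $C^2$ domain, and let $1<p<\infty$. Let $A(x)$ be symmetric, uniformly positive definite and Hölder continuous on $\overline\Omega$. Put
$$j(x,\xi)=\tfrac1p(A(x)\xi\cdot\xi)^{p/2},\qquad a=\nabla_\xi j,\qquad Lu=-\operatorname{div}a(x,\nabla u).$$
For $t$ in an open interval $I$, consider the problem
$$Lu=f(x,u,t)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{$P_t$}$$
and its functional
$$\Phi_t(u)=\int_\Omega j(x,\nabla u)-\int_\Omega\int_0^u f(x,s,t)\,ds\,dx .$$
Solutions always belong to $X=W_0^{1,p}(\Omega)\cap L^\infty(\Omega)$. We write $C_0^1$ for the functions in $C^1(\overline\Omega)$ that vanish on $\partial\Omega$. Our hypothesis is the following.

**(F)** *$f$ is continuous on $\overline\Omega\times\mathbb R\times I$. For every $R>0$ and compact $J\subset I$ there is $K\ge1$ such that, for $|s|,|s'|\le R$ and $t\le t'$ in $J$,*
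$$|f(x,s,t)-f(x,s',t)|\le K|s-s'|,\qquad \frac{t'-t}K\le f(x,s,t')-f(x,s,t)\le K(t'-t).$$

The models are $f_0(x,s)+t$, and $tf_0(x,s)$ with $t,f_0>0$. We call a solution $u$ *admissible* if $p\le2$, or if $p>2$ and
$$|\nabla u|+|f(x,u,t)|>0\quad\text{on }\overline\Omega. \tag{1.1}$$
In particular, all solutions are admissible when $f>0$.

Theorem 2.1 shows that under (F), for almost every $t$, the admissible limits of the iteration from strict subsolutions are exactly the admissible local minimizers, and that these are all nondegenerate. The exceptional set does not depend on the subsolution. In Section 3 we apply the method to the Gelfand and concave–convex problems. We also show that failure can occur on any prescribed null set, and that without (1.1) it can occur for every $t$ when $p>2$.

For $-\Delta u=tg(u)$ with $g$ smooth, positive, increasing and convex, minimal solutions are strictly stable below the extremal parameter [6]. The closest earlier work is that of Cazenave, Escobedo and Pozio [7]. For positive increasing $g\in C^1$, they related the stability of the minimal solution $u_t$ of this equation to the regularity of $t\mapsto u_t$. When $p=2$ and $f\in C^1$, almost-everywhere nondegeneracy follows from the implicit function theorem and Sard's theorem, and we claim no novelty in that case.

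For $p\ne2$ that argument is not available, since the operator is degenerate or singular where $\nabla u=0$. Cabré and Sanchón [8] proved that minimal solutions of $-\Delta_pu=tg(u)$, with $g$ positive, increasing and $C^1$, have *nonnegative* second variation; see also [9, Theorem 1.4]. We obtain strict positivity and local minimality for almost every $t$. As far as we know, for $p\neq2$ in general domains this is new even for $g(u)=e^u$.

We use neither a linearized operator nor a strong comparison principle. As in Struwe's monotonicity trick [10], the null set comes from Lebesgue's theorem on monotone functions. An estimate for differences of solutions turns the differentiability of $t\mapsto\int u_t$ into a nested family of barriers that trap the iteration.

We end this section with three lemmas. A *subsolution* is a function $\underline u\in W^{1,p}\cap L^\infty$ with $\underline u\le0$ on $\partial\Omega$ and $L\underline u\le f(x,\underline u,t)$ weakly. It is *strict* if $L\underline u\le f(x,\underline u,t)-\rho$ for some bounded $\rho>0$ a.e. Supersolutions are defined symmetrically. For $\lambda\ge0$ and $v\in L^\infty$, the iteration map of [5] is defined by
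$$L(Tv)+\lambda Tv=f(x,v,t)+\lambda v,\qquad Tv\in X. \tag{1.2}$$
We use the standard inequalities
$$(a(x,\xi)-a(x,\xi'))\cdot(\xi-\xi')\ge c(|\xi|+|\xi'|)^{p-2}|\xi-\xi'|^2, \tag{1.3}$$
$$j(x,\xi+\eta)-j(x,\xi)-a(x,\xi)\cdot\eta\asymp(|\xi|+|\eta|)^{p-2}|\eta|^2. \tag{1.4}$$
By (1.3), $L+\lambda$ satisfies the weak comparison principle. The positive constants $c,C$ may change from line to line.

**Lemma 1.1** *(i) There is $\beta\in(0,1)$ such that every $v\in X$ with $Lv\in L^\infty$ lies in $C^{1,\beta}(\overline\Omega)$, with norm bounded in terms of $\|Lv\|_\infty$.*

*Suppose next that $f$ is continuous and $f(x,s,t)+\lambda s$ is nondecreasing in $s\in[-R,R]$.*

*(ii) Let $\underline u\le\overline u$ be a subsolution and a supersolution with values in $[-R,R]$. Then the $T^k\underline u$ are subsolutions, increase with $k$, and converge in $C_0^1$ to a solution below $\overline u$. The symmetric statement holds for $T^k\overline u$.*

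*(iii) If $v\in X$ and $|v|,|Tv|\le R$, then $\Phi_t(Tv)\le\Phi_t(v)$, with strict inequality unless $Tv=v$.*

**Proof.** Part (i) is the usual $L^\infty$ bound followed by Lieberman's theorem [12]. Part (ii) follows from comparison and (i). Part (iii) is the usual descent argument for a difference of convex functionals. Put $\mathcal J(z)=\int(j(x,\nabla z)+\frac\lambda2z^2)$ and $G(x,s)=f(x,s,t)+\lambda s$. Since $Tv$ is the unique minimizer of $\mathcal J(z)-\int G(x,v)z$,
$$\mathcal J(Tv)-\mathcal J(v)\le\int_\Omega G(x,v)(Tv-v)\le\int_\Omega\int_v^{Tv}G(x,s)\,ds\,dx.$$
The first inequality is strict unless $Tv=v$. □

Under (F) we may enlarge $R$ and $\lambda$ at will. By (ii), this does not change the limit of $T^k\underline u$. The limit therefore lies below every supersolution above $\underline u$, and is the smallest solution above $\underline u$.

**Lemma 1.2** *Let $v\le u$ belong to $W^{1,p}\cap L^\infty$. If $Lu-Lv\ge\rho-C(u-v)$ weakly, with $\rho$ bounded and positive a.e., then $v<u$ a.e.*

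**Proof.** Put $w=u-v$, $V=a(x,\nabla u)-a(x,\nabla v)$ and $\psi_\epsilon=(1-w/\epsilon)^+$. Then $V\cdot\nabla\psi_\epsilon\le0$. For $0\le\eta\in C_c^\infty(\Omega)$, testing with $\psi_\epsilon\eta$ gives
$$\int_\Omega(\rho-Cw)\psi_\epsilon\eta\le\int_\Omega\psi_\epsilon V\cdot\nabla\eta .$$
Since $V=0$ a.e. on $\{w=0\}$, letting $\epsilon\to0$ gives $\int_{\{w=0\}}\rho\eta\le0$. □

For $M\ge1$, let $\mathcal U_M$ be the set of $u\in C_0^1$ such that $\|u\|_{C^{1,\beta}}\le M$, $Lu\in C(\overline\Omega)$ and, if $p>2$, $|\nabla u|+|Lu|\ge1/M$.

**Lemma 1.3** *Given $M$, there are $\kappa,s_0,C>0$ with the following property. Let $u\in\mathcal U_M$, and let $v\in C_0^1$ satisfy $|\nabla v|\le M$ and $Lv\in L^\infty$. Put $w=u-v$, and let $k,B\ge0$. If $|\{w>k\}|\le s_0$ and $Lu-Lv\le B$ a.e. on $\{w>k\}$, then*
$$\sup w\le k+CB\,|\{w>k\}|^\kappa. \tag{1.5}$$
*Consequently, whenever $Lu-Lv\le B$ in $\Omega$, we have for every $\epsilon>0$*
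$$\sup w\le\epsilon B+C(\epsilon,M)\int_\Omega w^+. \tag{1.6}$$

We prove Lemma 1.3 in the Appendix. For $p>2$ it rests on a weighted Poincaré inequality of the kind introduced by Damascelli and Sciunzi [11]. Here $Lu$ is only continuous and may change sign, so we give a direct proof.

## 2 Quasilinear operators in divergence form

**Theorem 2.1** *Assume (F). There is a null set $N\subset I$ with the following property. Let $t\in I\setminus N$ and let $u$ be an admissible solution of $(P_t)$. In (1.2), fix $\lambda$ larger than the Lipschitz constant of $f(x,\cdot,t)$ on $[-R,R]$, where $R=\|u\|_\infty+1$. Then the following are equivalent.*

*(a) $u$ is a local minimizer of $\Phi_t$ in the $C_0^1$ topology.*

*(b) $u$ is the smallest solution above some strict subsolution, that is, the limit of the monotone iteration started there.*

*(c) $u$ is the largest solution below some strict supersolution.*

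*(d) There are $c,\delta>0$ such that*
$$\Phi_t(v)\ge\Phi_t(u)+c\|v-u\|_2^2\qquad\text{for }v\in X,\ \|v-u\|_\infty\le\delta .$$

*(e) There are $C,\delta>0$ and $\theta\in(0,1)$ such that*
$$\|T^kv-u\|_\infty\le C\theta^k\|v-u\|_\infty\qquad\text{for }k\ge0,\ \|v-u\|_\infty\le\delta .$$

*Suppose that these hold, and that $|f(x,s,t)|\le C(1+|s|^{r-1})$ for some $r\in(p,\infty)$, with $r\le np/(n-p)$ if $p<n$. Then for all $v$ in a $W_0^{1,p}$ neighborhood of $u$,*
$$\Phi_t(v)\ge\Phi_t(u)+c\|\nabla(v-u)\|_p^{\max\{2,p\}}. \tag{2.1}$$

**Proof.** Clearly (d) implies (a). Also (e) implies (a): for $v$ near $u$, the iterates converge to $u$ in $C_0^1$ and decrease the energy, by Lemma 1.1.

Call $u$ *regular* if there is a nondecreasing family of solutions $u_\tau$ of $(P_\tau)$, defined for $\tau$ near $t$, such that $u_t=u$ and $H(\tau)=\int_\Omega u_\tau$ has a finite derivative at $t$. The family may have jumps arbitrarily close to $t$.

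Steps 1 and 2 show that an admissible regular solution satisfies (b)–(e). Steps 3–5 show that, for $t\notin N$, each of (a), (b), (c) implies regularity. Step 6 proves (2.1).

**1.** Let $u$ be admissible and regular. By monotonicity, the $u_\tau$ are uniformly bounded near $t$ and tend to $u$ in $L^1$ as $\tau\to t$. By Lemma 1.1(i) they converge in $C_0^1$, and $Lu_\tau\to Lu$ uniformly. Hence $|u_\tau|\le R$ and $u_\tau\in\mathcal U_M$, with a fixed $M$, for $\tau$ in a compact neighborhood $J$ of $t$. Let $K$ be given by (F).

For $\tau<\tau'$ in $J$, apply (1.6) to $w=u_{\tau'}-u_\tau\ge0$, with $B=K(\|w\|_\infty+\tau'-\tau)$ and $\epsilon=1/(2K)$. This gives
$$\|u_{\tau'}-u_\tau\|_\infty\le\tau'-\tau+C\big(H(\tau')-H(\tau)\big).$$
Put $C_1=2+CH'(t)$. For each fixed $\theta\in[0,1)$ we have $H(t+h)-H(t+\theta h)=H'(t)(1-\theta)h+o(h)$. Therefore
$$\|u_{t+h}-u_{t+\theta h}\|_\infty\le C_1(1-\theta)|h|\qquad\text{for }|h|\le h_0(\theta). \tag{2.2}$$
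The constant $C_1$ does not depend on $\theta$.

**2.** Set
$$\Lambda=K+\lambda+1,\qquad\sigma=\frac1{2K\Lambda},\qquad\mu_0=\frac1{2KC_1}.$$
Fix $\theta\in(0,1)$ with $C_1(1-\theta)\le\sigma\theta$. Choose $h_1>0$ so that, for $|h|\le h_1$, (2.2) holds both for this $\theta$ and for $\theta=0$, and $|u_{t+h}|+\sigma|h|\le R$.

For $\mu\in\{0,\mu_0\}$, let $T_\mu$ be the map (1.2) with right-hand side $G(x,v)$, where
$$G(x,s)=f(x,s,t)+\lambda s+\mu(s-u(x)).$$
On $[-R,R]$, the function $G(x,\cdot)$ is nondecreasing and $\Lambda$-Lipschitz. We claim that, for $0\le h\le h_1$,
$$u_{t-h}-\sigma h\le v\le u_{t+h}+\sigma h\quad\Longrightarrow\quad u_{t-h}\le T_\mu v\le u_{t+h}. \tag{2.3}$$
Indeed, since $\mu C_1+\Lambda\sigma\le1/K$,
$$G(x,v)\le f(x,u_{t+h},t)+\lambda u_{t+h}+(\mu C_1+\Lambda\sigma)h\le f(x,u_{t+h},t+h)+\lambda u_{t+h}.$$
The last expression is $Lu_{t+h}+\lambda u_{t+h}$, so comparison gives the upper bound. The lower bound is symmetric.

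By (2.2) and the choice of $\theta$,
$$u_{t+h}\le u_{t+\theta h}+\sigma\theta h,\qquad u_{t-h}\ge u_{t-\theta h}-\sigma\theta h .$$
Thus $T_\mu v$ satisfies the hypothesis of (2.3) with $\theta h$ in place of $h$. If $\|v-u\|_\infty\le\delta:=\sigma h_1$, we start with $h=\|v-u\|_\infty/\sigma$ and obtain by induction
$$u_{t-\theta^kh}\le T_\mu^{k+1}v\le u_{t+\theta^kh},\qquad \|T_\mu^{k+1}v-u\|_\infty\le C_1\theta^kh .$$

For $\mu=0$ this is (e). For small $h>0$, the function $u_{t-h}$ is a strict subsolution of $(P_t)$ and $u_{t+h}$ is a strict supersolution. Their iterates tend to $u$, so (b) and (c) hold.

For $\mu=\mu_0$, Lemma 1.1 shows that $\Phi_t-\frac{\mu_0}2\|\cdot-u\|_2^2$ does not increase along the iterates of $v\in X$, and that they tend to $u$ in $C_0^1$. This proves (d).

**3.** We now construct $N$. Let $\mathcal D$ be a countable dense subset of $C(\overline\Omega)$. Put $\pi(y)=\max\{-1,\min\{1,y\}\}$ and $\gamma(y)=y-\pi(y)$. For $\phi\in\mathcal D$ and an integer $m\ge1$, consider the *penalized problem* with reaction term
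$$\widetilde f(x,s,\tau)=f\big(x,\phi+\pi(s-\phi),\tau\big)-\gamma\big(m(s-\phi)\big)$$
and functional $\widetilde\Phi_\tau$. The function $\widetilde f$ satisfies (F) and equals $f$ where $|s-\phi|\le1/m$.

For $\tau$ in a compact set there is $R'$ such that $s\widetilde f<0$ when $|s|\ge R'$. So all penalized solutions lie between the subsolution $-R'$ and the supersolution $R'$. By Lemma 1.1 there are a smallest solution $z_\tau^-$ and a largest solution $z_\tau^+$, both nondecreasing in $\tau$.

Truncation at $\pm R'$ does not increase $\widetilde\Phi_\tau$. Hence $\widetilde\Phi_\tau$ attains its minimum on $X$, and we choose a minimizer $z_\tau^0$. If $v,v'$ are any minimizers at parameters $\tau<\tau'$, the classical exchange argument gives
$$\begin{aligned}0&\le\widetilde\Phi_\tau(\min\{v,v'\})-\widetilde\Phi_\tau(v)+\widetilde\Phi_{\tau'}(\max\{v,v'\})-\widetilde\Phi_{\tau'}(v')\\&=\int_{\{v>v'\}}\int_{v'}^v\big(\widetilde f(x,s,\tau)-\widetilde f(x,s,\tau')\big)\,ds\,dx .\end{aligned}$$
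The integrand is negative, so $v\le v'$.

Let $N$ be the set of $t$ at which one of the countably many monotone functions $\int z_\tau^-$, $\int z_\tau^0$, $\int z_\tau^+$ has no finite derivative. By Lebesgue's theorem, $|N|=0$.

Fix $t\notin N$. As in Step 1, all these families are continuous at $t$ in $C_0^1$. Any minimizer of $\widetilde\Phi_t$ lies between $z_{t-h}^0$ and $z_{t+h}^0$ for all small $h>0$, so it equals $z_t^0$.

It now suffices to find $\phi,m$ such that
$$\|u-\phi\|_\infty<1/m\qquad\text{and}\qquad u\in\{z_t^-,z_t^0,z_t^+\}. \tag{2.4}$$
Indeed, the nearby members of the corresponding family then also lie within $1/m$ of $\phi$. They solve $(P_\tau)$, and so $u$ is regular.

**4.** For each $m$ choose $\phi_m\in\mathcal D$ with $\|u-\phi_m\|_\infty<1/m$. Then $u$ solves the penalized problem for $(\phi_m,m)$ at parameter $t$. Let $z_m$ be any solution of that problem, and let $K_0$ bound $|f(x,s,t)|$ for $|s|\le\|u\|_\infty+2$.

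Where $z_m-u>(2K_0+2)/m$, we have $Lz_m<-K_0\le Lu$. Testing with $(z_m-u-(2K_0+2)/m)^+$ shows that this set is empty. The same argument applies from below, so
$$\|z_m-u\|_\infty\le(2K_0+2)/m,\qquad\|Lz_m\|_\infty\le3K_0+2 .$$
By Lemma 1.1(i), $z_m\to u$ in $C_0^1$. In particular $|z_m-\phi_m|\le1$ for large $m$.

Assume (a), and let $z_m$ be the penalized minimizer $z_t^0$. On $\{v:|v-\phi_m|\le1\}$ we have $\widetilde\Phi_t=\Phi_t+P+\text{const}$, where
$$P(v)=\int_\Omega\int_{\phi_m}^v\gamma(m(s-\phi_m))\,ds\,dx\ge0,\qquad P(u)=0 .$$
For large $m$, (a) gives $\widetilde\Phi_t(z_m)\ge\widetilde\Phi_t(u)$. Thus $u$ is a minimizer, so $u=z_t^0$ and (2.4) holds.

**5.** Assume (b), with strict subsolution $\underline u$, and let $z_m$ be the smallest penalized solution $z_t^-$. Then $z_m\le u<\phi_m+1/m$, so $\gamma(m(z_m-\phi_m))\le0$. Thus $z_m$ is a supersolution of $(P_t)$ for large $m$.

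Let $K$ be a Lipschitz constant for $f(x,\cdot,t)$ on an interval containing the values of $\underline u$, $u$ and all $z_m$. Let $v_k$ be the iterates of $v_0=\underline u$ under (1.2) with $\lambda=K+1$. We have
$$Lu-Lv_0\ge\rho-K(u-v_0),\qquad Lu-Lv_{k+1}\ge(u-v_k)-\lambda(u-v_{k+1}).$$
By Lemma 1.2 and induction, $v_k<u$ a.e. for every $k$. Moreover $v_k\to u$ in $C_0^1$, and $Lv_k\to Lu$ uniformly by (1.2). Since $u$ is admissible, we can fix $k\ge2$ and $M\ge\sup_m\|\nabla z_m\|_\infty$ with $v_k\in\mathcal U_M$.

Put $w=v_k-z_m$. On $\{w>0\}$ we have $Lv_k-Lz_m\le K\sup w$. This set is contained in $\{u-v_k<\|u-z_m\|_\infty\}$, whose measure tends to $0$ as $m\to\infty$. For large $m$, (1.5) at level $0$ gives $\sup w\le\frac12\sup w$, and hence $z_m\ge v_k\ge\underline u$.

Every supersolution above $\underline u$ lies above $u$. Therefore $z_m=u$, and (2.4) holds. Case (c) is symmetric, with $z_t^+$ in place of $z_t^-$, since $L(-v)=-Lv$.

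**6.** It remains to deduce (2.1) from (d). Since $u$ is a solution,
$$\Phi_t(u+w)-\Phi_t(u)=D(w)-\int_\Omega Q(x,w),$$
where
$$D(w)=\int_\Omega\big[j(x,\nabla u+\nabla w)-j(x,\nabla u)-a(x,\nabla u)\cdot\nabla w\big],$$
$$Q(x,y)=\int_0^y\big(f(x,u+s,t)-f(x,u,t)\big)\,ds .$$
For $|y|\le\delta$ we have $|Q(x,y)|\le Cy^2$. Together with (d), this yields
$$\Phi_t(u+w)-\Phi_t(u)\ge c\big(D(w)+\|w\|_2^2\big)\qquad\text{if }\|w\|_\infty\le\delta. \tag{2.5}$$

For general $w\in W_0^{1,p}$, let $w_1$ be its truncation at $\pm\delta$, and let $y=(|w|-\delta/2)^+$. Then $D(w)=D(w_1)+D(w-w_1)$. The growth condition gives $|Q(x,w)-Q(x,w_1)|\le Cy^r$, because the left side vanishes unless $y>\delta/2$. By (2.5) and Sobolev's inequality,
$$\Phi_t(u+w)-\Phi_t(u)\ge c\big(D(w)+\|w_1\|_2^2\big)-C\|\nabla y\|_p^r. \tag{2.6}$$

Since $\nabla u$ is bounded, $|\xi|^p\le1+C(|\nabla u|+|\xi|)^{p-2}|\xi|^2$. So (1.4) gives
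$$\|\nabla y\|_p^p\le|\{|w|>\delta/2\}|+CD(w)\le C\big(\|w_1\|_2^2+D(w)\big).$$
Since $r>p$ and $\|\nabla y\|_p\le\|\nabla w\|_p$, the last term of (2.6) is absorbed when $\|\nabla w\|_p$ is small. Finally, $D(w)\ge c\|\nabla w\|_p^{\max\{2,p\}}$ for $\|\nabla w\|_p\le1$, by (1.4) and, if $p<2$, Hölder's inequality. □

**Remark 2.1** By (e), for $t\notin N$ each admissible local minimizer is isolated in $C(\overline\Omega)$ among all solutions. In particular there are at most countably many of them.

## 3 The $p$-Laplace operator

In this section $A$ is the identity, so that $Lu=-\operatorname{div}(|\nabla u|^{p-2}\nabla u)$. Our first application is to Gelfand-type problems, with no monotonicity or convexity assumption.

**Corollary 3.1** *Let $g:[0,\infty)\to(0,\infty)$ be locally Lipschitz and let $f=tg(s^+)$. Let $t^*$ be the supremum of the $t>0$ for which $(P_t)$ has a solution. For almost every $t\in(0,t^*)$, the smallest solution $u$ satisfies (a)–(e). If moreover $g\in C^1$, then for these $t$ there is $c>0$ such that*
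$$\int_\Omega|\nabla u|^{p-2}\Big(|\nabla\xi|^2+(p-2)\frac{(\nabla u\cdot\nabla\xi)^2}{|\nabla u|^2}\Big)-t\int_\Omega g'(u)\xi^2\ge c\int_\Omega\xi^2$$
*for all $\xi\in X$ with $\int_\Omega|\nabla u|^{p-2}|\nabla\xi|^2<\infty$.*

**Proof.** All solutions are nonnegative and admissible. Zero is a strict subsolution, and a solution at a larger parameter is a supersolution. So the smallest solution exists and satisfies (b), and it is positive a.e. by Lemma 1.2. For the last assertion take $v=u+\epsilon\xi$ in (d), divide by $\epsilon^2$, and let $\epsilon\to0$. Dominated convergence applies by (1.4). □

The concave–convex nonlinearity of [3, 13] violates (F) at $s=0$. The method still applies if we use multiplicative barriers.

**Theorem 3.2** *Let $1<q<p<r$ and $f(s,t)=t(s^+)^{q-1}+(s^+)^{r-1}$. Let $t^*$ be the supremum of the $t>0$ for which $(P_t)$ has a positive solution. For almost every $t\in(0,t^*)$, the smallest positive solution $u_t$ is a strict local minimizer of $\Phi_t$ in the $C_0^1$ topology. The iteration (1.2) with $\lambda=0$ converges to it geometrically in $L^\infty$ from a $C_0^1$ neighborhood. If $p<n$ and $r<np/(n-p)$, it is also a $W_0^{1,p}$ local minimizer.*

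**Proof.** **1.** Let $d=\operatorname{dist}(\cdot,\partial\Omega)$. By Hopf's lemma [14], positive solutions are comparable to $d$ and have nonzero gradient on $\partial\Omega$.

We recall why $u_t$ exists. Let $e$ be the positive first eigenfunction of $L$. There is $\epsilon_0>0$ such that $L(2\epsilon e)\le f(\epsilon e,t)$ for $\epsilon\le\epsilon_0$. For such $\epsilon$, a positive solution with parameter at least $t$ that lies above $\epsilon e$ also lies above $2\epsilon e$. All these solutions therefore lie above the subsolution $\epsilon_0e$. By Lemma 1.1(ii), $u_t$ exists and is nondecreasing in $t$.

**2.** Fix $t$ at which $H(\tau)=\int u_\tau$ has a finite derivative. As before, $u_\tau\to u_t$ in $C_0^1$. For $\tau$ near $t$, the $u_\tau$ are therefore uniformly comparable to $d$ and belong to one class $\mathcal U_M$.

Let $\tau<\tau'$ be near $t$, and put $w=u_{\tau'}-u_\tau$ and $\|w\|_d=\sup w/d$. Since $s\,\partial_sf$ is bounded on bounded sets,
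$$0\le Lu_{\tau'}-Lu_\tau\le B:=C(\|w\|_d+\tau'-\tau).$$
In a fixed boundary strip, $w$ solves
$$-\operatorname{div}(\overline A\nabla w)=Lu_{\tau'}-Lu_\tau,\qquad\overline A=\int_0^1D_\xi a(\nabla u_\tau+s\nabla w)\,ds .$$
There $\overline A$ is uniformly elliptic and uniformly Hölder continuous. By [15, Section 8.11], $\|w\|_{C^{1,\beta}}\le C(\|w\|_\infty+B)$ in a smaller strip. Interpolation gives $\|w\|_d\le\epsilon B+C_\epsilon\|w\|_\infty$, and then (1.6) gives $\|w\|_d\le2\epsilon B+C'_\epsilon\int w$. For small $\epsilon$ we conclude that
$$\|w\|_d\le C\big(\tau'-\tau+H(\tau')-H(\tau)\big).$$
As in (2.2), there is $C_1$ such that, for each $\theta\in[0,1)$ and $|h|\le h_0(\theta)$,
$$|u_{t+h}-u_{t+\theta h}|\le C_1(1-\theta)|h|\,u_{t+\theta h}. \tag{3.1}$$

**3.** Since $r>q$, we have $s\,\partial_sf\le C\,\partial_tf$ on bounded sets. So there is $\sigma>0$ such that
$$f((1+\sigma h)s,t)\le f(s,t+h),\qquad f((1-\sigma h)s,t)\ge f(s,t-h)$$
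for $0\le s\le\|u_t\|_\infty+1$ and small $h>0$. By comparison,
$$(1-\sigma h)u_{t-h}\le v\le(1+\sigma h)u_{t+h}\quad\Longrightarrow\quad u_{t-h}\le Tv\le u_{t+h}.$$

Fix $\theta\in(0,1)$ with $C_1(1-\theta)\le\sigma\theta$, and then a small $h$. The hypothesis of this implication holds in a $C_0^1$ neighborhood of $u_t$. By (3.1), $Tv$ satisfies it with $\theta h$ in place of $h$. Hence $\|T^kv-u_t\|_\infty\le C\theta^k$, and Lemma 1.1 gives $\Phi_t(v)>\Phi_t(u_t)$ unless $v=u_t$.

The last assertion follows from the theorem of [3] that, under subcritical growth, $C_0^1$ local minimizers are $W_0^{1,p}$ local minimizers. □

We next show that nothing more can be said about the size of $N$ under (F).

**Theorem 3.3** *Let $1<p<\infty$, let $\Omega$ be the unit ball, and let $E\subset I=(2,3)$ be a null set. There is a bounded positive $f=f_0(x,s)+t$, nondecreasing in $s$ and satisfying (F), such that for every $t\in E$ the smallest solution of $(P_t)$ is not a $C_0^1$ local minimizer.*

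This solution is admissible, and it satisfies (b) with $\underline u=0$.

**Proof.** **1.** We first reduce the problem to one variable. Fix a continuous, radially nonincreasing $\chi\ge0$ with compact support in $\Omega$ and mean value $2$. Its mean $\overline\chi(r)$ over $B_r$ is at least $2$ for $r\le1$.

Let $y_*\in(1,4]$, and let $g:[1,y_*]\to[1,4]$ be $1$-Lipschitz with $g(1)=2$. The solution in $X$ of $LU_y=g(y)+y\chi$ is
$$U_y(x)=\int_{|x|}^1\Big[\frac rn\big(g(y)+y\overline\chi(r)\big)\Big]^{1/(p-1)}dr .$$
The map $y\mapsto U_y$ is Lipschitz into $C_0^1$. Since $g'+\overline\chi\ge1$, we have $\partial_yU_y\asymp1-|x|$, with constants independent of $g$. In particular $\omega(y)=\int_\Omega\partial_yU_y$ lies in a fixed interval $[c_0,C_0]$ with $c_0>0$.

Let $\Theta(x,\cdot)$ be the inverse of $y\mapsto U_y(x)$, extended by constants, and put $f=\chi(x)\Theta(x,s)+t$. This function is bounded, positive and nondecreasing in $s$, and it satisfies (F). Moreover $LU_y-f(x,U_y,t)=g(y)-t$, so
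$$\frac d{dy}\Phi_t(U_y)=(g(y)-t)\,\omega(y)\quad\text{for a.e. }y. \tag{3.2}$$

If $Y(t)$ is the first point where $g=t$, then $U_{Y(t)}$ is the smallest solution. Indeed, any solution $z$ satisfies $Lz\ge LU_1$, so $z\ge U_1$. If $z\ge U_y$ with $y<Y(t)$, then $Lz\ge t+y\chi\ge LU_{y'}$ for $y'$ slightly larger than $y$, so $z\ge U_{y'}$. Hence $z\ge U_{Y(t)}$.

**2.** Fix $M\ge1$ with $c_0M^2/2>C_0(1+3M)$. Choose open sets $I\supset O_1\supset O_2\supset\dots\supset E$ such that $|O_1|\le1/(4M)$ and $|O_{k+1}\cap J|\le|J|/2$ for each component $J$ of $O_k$.

If $b$ is the right endpoint of a component of some $O_k$, let $\ell(b)$ be the greatest length of such a component. Then $\sum_b\ell(b)\le1/(2M)$. Define
$$Y(t)=t-1+2M\sum_{b<t}\ell(b)\quad(2\le t\le4),\qquad y_*=Y(4)\le4 .$$
The generalized inverse $g_0$ of $Y$ is $1$-Lipschitz and equals $b$ on $[Y(b),Y(b)+2M\ell(b)]$. On each of these intervals, subtract from $g_0$ the distance to the endpoints. The resulting function $g$ satisfies the conditions of Step 1. Since $Y$ is left continuous, $Y(t)$ is the first point where $g=t$.

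**3.** Let $t\in E$, and let $J_k$ be the component of $O_k$ containing $t$. Its right endpoint $b_k$ exceeds $t$ and tends to $t$. So $b_k<b_{k-1}$ for infinitely many $k$, and for those $k$ we have $\ell(b_k)=|J_k|=:\ell$.

Every right endpoint in $[t,b_k)$ belongs only to components of later generations contained in $J_k$. These have total length at most $\ell$. Hence $Y(b_k)-Y(t)\le(1+2M)\ell$.

Put $y_k=Y(b_k)+M\ell$. On $[Y(t),y_k]$ we have $g_0-t\le\ell$, so (3.2) gives
$$\Phi_t(U_{y_k})-\Phi_t(U_{Y(t)})\le C_0(1+3M)\ell^2-\tfrac12c_0M^2\ell^2<0 .$$
Since $U_{y_k}\to U_{Y(t)}$ in $C_0^1$, the theorem follows. □

Finally, condition (1.1) cannot be omitted for any $p>2$.

**Theorem 3.4** *Let $p>2$. There are an interval $I$ and a function $f=f_0(x,s)+t$ satisfying (F), differentiable in $s$ with bounded derivative, with the following property. For every $t\in I$, zero is a strict subsolution and large constants are strict supersolutions, but the smallest solution above zero is not a $C_0^1$ local minimizer.*

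**Proof.** **1.** Take $\zeta\in C_c^\infty(B_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1$. Choose an integer $k$ with $(k-1)(p-2)\ge2$, and put $\eta=\zeta^k/(\zeta^k+(1-\zeta)^k)$. Then
$$|L\eta|\le C|\nabla\eta|^{p-2}|D^2\eta|\le C_0(\zeta(1-\zeta))^k\le C_0\min\{\eta,1-\eta\}.$$
Choose a ball $B(x_0,2r_0)\subset\Omega$, and balls $B_i=B(x_i,2r_i)$, $i\ge1$, with disjoint closures contained in $B(x_0,r_0)$. For $i\ge0$ set
$$\eta_i=\eta\Big(\frac{x-x_i}{r_i}\Big),\qquad\chi_i=\eta\Big(\frac{2(x-x_i)}{r_i}\Big),\qquad\delta_i=\Big(\frac{r_i^p}{C_0}\Big)^{1/(p-2)}.$$
Then $\delta_i/r_i\to0$, and by scaling
$$|L(b\eta_i)|\le b\min\{\eta_i,1-\eta_i\}\qquad\text{for }0\le b\le\delta_i. \tag{3.3}$$
Let $I=(0,\delta_0)$ and, for a constant $M$ to be chosen,
$$f(x,s,t)=t-s+M\sum_{i\ge1}\delta_i\chi_i(x)\sin^2(\pi s/\delta_i).$$
This function satisfies (F), with $|\partial_sf|\le1+\pi M$. Zero is a strict subsolution and large constants are strict supersolutions.

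**2.** Let $u$ be the smallest solution above zero. By (3.3), $L(t\eta_0)+t\eta_0\le t\le Lu+u$. Hence $u\ge t$ on $B(x_0,r_0)$.

Choose $b_i\in[0,\delta_i)$ with $t+b_i\in\delta_i\mathbb Z$, and put $\overline u=t+\sum_{i\ge1}b_i\eta_i$. By (3.3), $L\overline u\ge t-\overline u=f(x,\overline u,t)$. So $\overline u$ is a supersolution, and
$$t\le u\le t+\delta_i\eta_i\quad\text{on }B_i .$$
In particular $u=t$ and $\nabla u=0$ on $\partial B_i$.

**3.** Let $v_i=t+3\delta_i\eta_i$ on $B_i$, and $v_i=u$ elsewhere. Then $v_i\to u$ in $C_0^1$. On the support of $\chi_i$, the interval $[u,v_i]$ contains $[t+\delta_i,t+3\delta_i]$. Hence
$$\Phi_t(v_i)-\Phi_t(u)\le\int_{B_i}\Big(\frac{|\nabla v_i|^p}p+\frac{(v_i-t)^2}2\Big)-M\delta_i^2\int_\Omega\chi_i\le(C-cM)\delta_i^2r_i^n,$$
with $c,C$ independent of $M$, $i$ and $t$. It remains to take $M>C/c$. □

## 4 Appendix

**Proof of Lemma 1.3.** For a Lipschitz function $z$ vanishing on $\partial\Omega$, put $S=\{z\ne0\}$ and
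$$\mathcal E(z)=\int_\Omega|\nabla z|^2\quad(p\le2),\qquad\mathcal E(z)=\int_\Omega|\nabla u|^{p-2}|\nabla z|^2\quad(p>2).$$

**1.** We claim that, for suitable $\kappa,s_0,C$,
$$\int_\Omega z^2\le C|S|^\kappa\mathcal E(z)\qquad\text{if }|S|\le s_0. \tag{4.1}$$
For $p\le2$ this is the Faber–Krahn inequality, with $\kappa=2/n$.

Let $p>2$ and $0<\eta\le1/(2M)$. Since $\nabla u$ is Hölder continuous, there is a Lipschitz function $\zeta_\eta$ with values in $[0,1]$ such that
$$\zeta_\eta=1\text{ where }|\nabla u|\le\eta/2,\qquad\zeta_\eta=0\text{ where }|\nabla u|\ge\eta,\qquad|\nabla\zeta_\eta|\le C\eta^{-1/\beta}.$$
Put $y_1=\zeta_\eta z$ and $y_2=(1-\zeta_{\eta/2})z$. At each point one of these equals $z$, so $z^2\le y_1^2+y_2^2$.

On the closed set $\{|\nabla u|\le\eta\}$, the continuous function $Lu$ satisfies $|Lu|\ge1/(2M)$, so its sign is constant near each point of that set. Thus $\operatorname{sgn}(Lu)\,y_1^2$ is a Lipschitz test function, and
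$$\frac1{2M}\int_\Omega y_1^2\le\int_\Omega|Lu|\,y_1^2\le C\int_\Omega|\nabla u|^{p-1}|y_1||\nabla y_1| .$$
We have $z=y_2$ a.e. where $\nabla\zeta_\eta\ne0$. By the Cauchy–Schwarz inequality,
$$\int_\Omega y_1^2\le C\int_\Omega|\nabla u|^{2p-2}|\nabla y_1|^2\le C\eta^p\mathcal E(z)+C\eta^{-2/\beta}\int_\Omega y_2^2 .$$
Since $y_2=0$ where $|\nabla u|\le\eta/4$, the Faber–Krahn inequality gives
$$\int_\Omega y_2^2\le C|S|^{2/n}\Big(\eta^{2-p}\mathcal E(z)+\eta^{-2/\beta}\int_\Omega z^2\Big).$$
With $\nu=p+4/\beta$, these two estimates give
$$\int_\Omega z^2\le C\eta^p\mathcal E(z)+C\eta^{-\nu}|S|^{2/n}\Big(\mathcal E(z)+\int_\Omega z^2\Big).$$
Take $\eta=|S|^{1/(n\nu)}$, so that $\eta^{-\nu}|S|^{2/n}=|S|^{1/n}$. If $s_0$ is small, then $\eta\le1/(2M)$ and the last integral is absorbed. This proves (4.1) with $\kappa=p/(n\nu)$.

**2.** For $l\ge k$, put $z=(w-l)^+$, $S_l=\{w>l\}$ and $Z(l)=\int_\Omega z$. Test $Lu-Lv$ with $z$, and use (1.3) and the gradient bounds. We get $c\,\mathcal E(z)\le BZ(l)$. By (4.1),
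$$Z(l)^2\le|S_l|\int_\Omega z^2\le CB|S_l|^{1+\kappa}Z(l),$$
so $Z(l)\le CB|S_l|^{1+\kappa}$. This settles the case $B=0$.

Let $B>0$. Since $Z'(l)=-|S_l|$ a.e., we have
$$-\big(Z^{\kappa/(1+\kappa)}\big)'\ge cB^{-1/(1+\kappa)}$$
as long as $Z>0$. Integrating from $k$ gives
$$\sup w-k\le CB^{1/(1+\kappa)}Z(k)^{\kappa/(1+\kappa)}\le CB|S_k|^\kappa,$$
which is (1.5).

**3.** Given $\epsilon>0$, choose $s\in(0,s_0]$ with $Cs^\kappa\le\epsilon$, and take $k=s^{-1}\int_\Omega w^+$. By Chebyshev's inequality, $|S_k|\le s$. Then (1.5) gives (1.6). □
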